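# A short convergence proof for the global minimization of the Tikhonov–Phillips functional by steepest descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ramlau's ITP/SD algorithm applies steepest descent to the Tikhonov–Phillips functional for a decreasing sequence of regularization parameters. He proved that it finds a global minimizer if the operator is the sum of a linear and a bilinear one, the solution satisfies a source condition with a small source element, and the parameters and step sizes are chosen suitably. We give a short, self-contained proof that covers his parameter choices. Under the same kind of source condition, it applies to every operator between real Hilbert spaces with a globally Lipschitz derivative. It rests on one inequality, obtained by expanding the linearized functional, and needs neither second derivatives nor weak closedness of the operator.

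## 1 Introduction

Let $F:X\to Y$ be a nonlinear operator between real Hilbert spaces. We consider the equation

$$F(x)=y, \tag{1}$$

where only data $y^\delta$ with $\|y-y^\delta\|\le\delta$ are available. If (1) is ill posed, a standard approximation to a solution $x_*$ is a global minimizer $x_\alpha^\delta$ of the *Tikhonov–Phillips functional*

$$\Phi_\alpha(x)=\|F(x)-y^\delta\|^2+\alpha\|x-\bar x\|^2 , \tag{2}$$

with $\alpha>0$ and an a priori guess $\bar x$. Error estimates for $x_\alpha^\delta$ are classical [3, 4]. Computing it is harder, because $\Phi_\alpha$ need not be convex and a descent method may stop at a local minimum.

Ramlau [10] proposed to start with a large parameter and to decrease it geometrically, using each minimizer as the starting value of the next descent. He considered operators on $X=X_1\times X_2$ of the form

$$F(f,\mu)=Af+B(f,\mu),\qquad \|A\|+2\|B\|\le1, \tag{3}$$

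with $A$ linear and $B$ bilinear. His main theorem [10, Theorem 2.8] says that this algorithm, called ITP/SD, reaches a global minimizer for $\alpha=\delta/\|\omega\|$, provided that $x_*-\bar x=F'(x_*)^*\omega$ with $\|\omega\|$ small and the parameters are chosen suitably. The method was developed further in [11, 12], where it became the TIGRA algorithm, and was extended to sparsity penalties in [13].

The proofs in [10, 13] first establish convexity of $\Phi_\alpha$ along lines through $x_\alpha^\delta$ in a certain ball. They then construct step sizes that reduce the distance to $x_\alpha^\delta$, and show by a separate argument that the gradients tend to zero. M. Yu. Kokurin [6, 7] justified two-level methods by locating domains on which $\Phi_\alpha$ is strongly convex or has a related property. A Fejér-type argument, described in [5, Remark 4.1], bounds $\langle\Phi_\alpha'(x),x-x_\alpha^\delta\rangle$ from below and $\|\Phi_\alpha'(x)\|$ from above, and balances the two bounds through the step size.

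We compare $\Phi_\alpha(x_\alpha^\delta)$ with the functional obtained by linearizing $F$ at the current iterate $x$. Expanding a square gives an inequality that contains the difference $\Phi_\alpha(x)-\Phi_\alpha(x_\alpha^\delta)$. For any step with sufficient decrease, this difference absorbs the quadratic term in the formula for the new error, so the error contracts. No convexity along lines, specially constructed step size or argument about vanishing gradients is needed. The same inequality gives existence and uniqueness of the minimizer.

Several ingredients are known. The outer iteration and the triangle inequality that justifies it are Ramlau's. Proposition 2.1 is the estimate of Engl, Kunisch and Neubauer [4], which we reprove. Linearizing the inner map is a standard device in composite optimization [2]. The resulting inequality is a local form of the quasi-strong convexity of Necoara, Nesterov and Glineur [8], who used that property to prove linear convergence. Controlling the distance to a minimizer through the gap in function values goes back to Polyak [9], and the step size rule is Armijo's [1]. The midpoint argument of Proposition 2.3 is classical, and M. M. Kokurin [5, Theorem 3.1] used it to obtain Tikhonov minimizers without weak lower semicontinuity, under a different source condition. Our contribution is the short route to Ramlau's theorem. We know [6, 7] only from their abstracts and later accounts, and make no claim of priority for the individual inequalities.

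Throughout, $F$ is Fréchet differentiable on $X$, and for some $L>0$

$$\|F'(x)-F'(z)\|\le L\|x-z\|\qquad\text{for all }x,z\in X. \tag{4}$$

We assume that (1) has a solution $x_*$ with

$$x_*-\bar x=F'(x_*)^*\omega,\qquad \|\omega\|\le w\le\frac1{4L}. \tag{5}$$

A parameter $\alpha>0$ is called *admissible* if $\delta\le w\alpha$. The operators (3) satisfy (4) with $L=1$, since $(F'(x)-F'(z))h=B(h_1,u_2)+B(u_1,h_2)$ for $u=x-z$.

## 2 Convergence of steepest descent to the global minimizer

By (4), the remainder $R(z,x)=F(z)-F(x)-F'(x)(z-x)$ satisfies

$$\|R(z,x)\|\le\tfrac L2\|z-x\|^2. \tag{6}$$

We denote half the gradient of $\Phi_\alpha$ by

$$g_\alpha(x)=F'(x)^*(F(x)-y^\delta)+\alpha(x-\bar x). \tag{7}$$

In [10], the symbol $\nabla\Phi_\alpha$ stands for $-g_\alpha$.

### 2.1 Error estimates on a level set

Let $S_\alpha=\{z\in X:\Phi_\alpha(z)\le\Phi_\alpha(x_*)\}$. This set contains a minimizing sequence of $\Phi_\alpha$ and every global minimizer.

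**Proposition 2.1** *If $\alpha$ is admissible and $z\in S_\alpha$, then*

$$\|F(z)-y^\delta\|\le3w\alpha,\qquad\|z-x_*\|\le3w\sqrt\alpha. \tag{8}$$

**Proof:** By (5) and (6),

$$
\begin{aligned}
\|z-\bar x\|^2-\|x_*-\bar x\|^2&=\|z-x_*\|^2+2\langle\omega,F(z)-F(x_*)-R(z,x_*)\rangle\\
&\ge(1-L\|\omega\|)\|z-x_*\|^2+2\langle\omega,F(z)-F(x_*)\rangle .
\end{aligned}
$$

Inserting this into $\Phi_\alpha(z)\le\Phi_\alpha(x_*)$ and completing the squares gives

$$\|F(z)-y^\delta+\alpha\omega\|^2+\alpha(1-L\|\omega\|)\|z-x_*\|^2\le\|F(x_*)-y^\delta+\alpha\omega\|^2. \tag{9}$$

The right side is at most $(2w\alpha)^2$, and $1-L\|\omega\|\ge3/4$. Both estimates follow. □

### 2.2 A substitute for convexity

**Theorem 2.2** *Let $\alpha$ be admissible, $z\in S_\alpha$, $x\in X$ and $h=z-x$. Then*

$$\Phi_\alpha(z)\ge\Phi_\alpha(x)+2\langle g_\alpha(x),h\rangle+\tfrac14\left(\alpha-L^2\|h\|^2\right)\|h\|^2. \tag{10}$$

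**Proof:** We expand the linearized functional, drop the term $\|F'(x)h\|^2$, and use (6):

$$
\begin{aligned}
\Phi_\alpha(x)+2\langle g_\alpha(x),h\rangle+\alpha\|h\|^2
&\le\|F(x)+F'(x)h-y^\delta\|^2+\alpha\|x+h-\bar x\|^2\\
&=\|F(z)-y^\delta-R(z,x)\|^2+\alpha\|z-\bar x\|^2\\
&\le\Phi_\alpha(z)+L\|F(z)-y^\delta\|\,\|h\|^2+\tfrac14L^2\|h\|^4 .
\end{aligned}
$$

By (8) and (5), $L\|F(z)-y^\delta\|\le\frac34\alpha$. □

Only the residual at $z$ enters this estimate. The residual at $x$ may be large.

**Proposition 2.3** *For admissible $\alpha$, the functional $\Phi_\alpha$ has exactly one global minimizer $x_\alpha^\delta$.*

**Proof:** Let $z,z'\in S_\alpha$ have midpoint $x$. By (8), the vectors $h=\pm(z-z')/2$ satisfy $L\|h\|\le\frac34\sqrt\alpha$. Adding (10) for $z$ and for $z'$ gives

$$\tfrac7{128}\,\alpha\|z-z'\|^2\le\Phi_\alpha(z)+\Phi_\alpha(z')-2\Phi_\alpha(x)\le\Phi_\alpha(z)+\Phi_\alpha(z')-2\inf\Phi_\alpha .$$

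Hence a minimizing sequence in $S_\alpha$ is a Cauchy sequence, and its limit is a minimizer by continuity. The same inequality shows that any two minimizers coincide. □

### 2.3 Analysis of the inner iteration

The steepest descent method is

$$x_{k+1}=x_k-\beta_kg_k,\qquad g_k=g_\alpha(x_k),\quad\beta_k\ge0. \tag{11}$$

We require the sufficient decrease condition

$$\Phi_\alpha(x_{k+1})\le\Phi_\alpha(x_k)-\beta_k\|g_k\|^2. \tag{12}$$

**Theorem 2.4** *Let $\alpha$ be admissible and $L\|x_0-x_\alpha^\delta\|<\sqrt\alpha$. Put $m=\frac14(\alpha-L^2\|x_0-x_\alpha^\delta\|^2)>0$. As long as (12) holds,*

$$\|x_{k+1}-x_\alpha^\delta\|^2\le(1-m\beta_k)\|x_k-x_\alpha^\delta\|^2. \tag{13}$$

*In particular, $x_k\to x_\alpha^\delta$ if (12) holds for all $k$ and $\sum_k\beta_k=\infty$.*

**Proof:** Put $h_k=x_\alpha^\delta-x_k$ and assume inductively that $\|h_k\|\le\|h_0\|$. Condition (12) and inequality (10) give, respectively,

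$$
\begin{aligned}
\beta_k\|g_k\|^2&\le\Phi_\alpha(x_k)-\Phi_\alpha(x_\alpha^\delta),\\
2\langle g_k,h_k\rangle&\le\Phi_\alpha(x_\alpha^\delta)-\Phi_\alpha(x_k)-m\|h_k\|^2 .
\end{aligned}
$$

The function values cancel in the sum, so

$$\|h_{k+1}\|^2=\|h_k\|^2+\beta_k\left(2\langle g_k,h_k\rangle+\beta_k\|g_k\|^2\right)\le(1-m\beta_k)\|h_k\|^2 .$$

This completes the induction. Since $1-t\le e^{-t}$, we obtain $\|h_k\|^2\le\exp(-m\sum_{i<k}\beta_i)\|h_0\|^2$. □

**Remark 2.5** Such step sizes always exist. By (4), $g_\alpha$ is bounded and Lipschitz on bounded sets. Hence there is $M\ge1$ such that

$$\Phi_\alpha(x-tg_\alpha(x))\le\Phi_\alpha(x)-\left(2t-\tfrac M2t^2\right)\|g_\alpha(x)\|^2 \tag{14}$$

for $0\le t\le1$ and all $x$ in the ball $L\|x-x_\alpha^\delta\|\le\sqrt\alpha$. In this ball every $\beta_k\le1/M$ satisfies (12), and by (13) the iterates do not leave it. One need not know $M$: halving $\beta_k=1$ until (12) holds gives $\beta_k\ge1/(2M)$, and the convergence is then linear.

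### 2.4 The outer iteration

The ITP/SD algorithm takes a target parameter $\alpha$, a starting value $x_0$, and numbers $\alpha_0\ge\alpha$ and $0<q<1$.

- Set $\alpha_{j+1}=\max\{q\alpha_j,\alpha\}$, and let $N$ be the first index with $\alpha_N=\alpha$.
- Run (11) for $\Phi_{\alpha_0}$, starting from $x_0$.
- For $j=1,\dots,N$, run (11) for $\Phi_{\alpha_j}$, starting from the limit of the preceding run.

**Theorem 2.6** *Assume (4) and (5). Let $\alpha$ be admissible, let $\|x_0-x_*\|\le\varrho$, and suppose that*

$$\frac{L\varrho}{\sqrt{\alpha_0}}+3Lw<1,\qquad3Lw\left(1+\frac1{\sqrt q}\right)<1. \tag{15}$$

*In each run, let the step sizes satisfy (12) and $\sum_k\beta_k=\infty$. Then run $j$ converges to $x_{\alpha_j}^\delta$ for $j=0,\dots,N$. In particular, ITP/SD converges to the unique global minimizer of $\Phi_\alpha$.*

**Proof:** Every $\alpha_j\ge\alpha$ is admissible. By (8), (15) and $\alpha_{j-1}\le\alpha_j/q$,

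$$
\begin{aligned}
L\|x_0-x_{\alpha_0}^\delta\|&\le L\varrho+3Lw\sqrt{\alpha_0}<\sqrt{\alpha_0},\\
L\|x_{\alpha_{j-1}}^\delta-x_{\alpha_j}^\delta\|&\le3Lw\left(\sqrt{\alpha_{j-1}}+\sqrt{\alpha_j}\right)<\sqrt{\alpha_j}\qquad(1\le j\le N).
\end{aligned}
$$

Thus Theorem 2.4 applies to each run in turn. □

If $Lw<1/6$, then (15) can be met for every starting value, by taking $\alpha_0$ large and $q$ close to $1$.

It remains to check that the particular choices of [10] are covered. There $w=\|\omega\|$ and $0<w<\min\{1/\gamma,1/(6+\eta)\}$, where $\eta>0$ and $\gamma\ge0$ is a Lipschitz constant of $F'$ at $x_*$. With

$$r_2=\frac{\sqrt{2(1/w-6-\eta)}}{3+\sqrt3},\qquad d=\frac{2\sqrt w}{\sqrt{1-\gamma w}},$$

the choices [10, (22), (76), (79)] satisfy

$$\alpha=\frac\delta w,\qquad\alpha_0\ge\frac{\varrho^2}{w(r_2-d)^2},\qquad d\left(1+\frac1{\sqrt q}\right)\le r_2. \tag{16}$$

The last inequality is Ramlau's smallness condition on $\omega$. If the bound for $\alpha_0$ is below $\alpha$, one starts at $\alpha_0=\alpha$.

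In a run with parameter $\alpha_j$, the step size rule [10, (64)] is

$$\beta_k\le\min\left\{\frac{c}{\|g_k\|^2},\ c'\,\frac{\varphi_k(0)-\min_{t\ge0}\varphi_k(t)}{\|g_k\|^2},\ \frac1M\right\},\qquad\varphi_k(t)=\Phi_{\alpha_j}(x_k-tg_k). \tag{17}$$

Here $M\ge1$ is a constant with $|\varphi_k''|\le M\|g_k\|^2$ on $[0,1]$. The explicit quantities $c,c'>0$ stay away from zero while $x_k$ stays bounded. (We read [10, (56)] according to the case distinction preceding it, which makes $c$ positive.) An upper bound alone would allow $\beta_k=0$, and the proof in [10] uses that the steps are bounded away from zero. We need only that their sum diverges.

**Corollary 2.7 (Ramlau [10, Theorem 2.8])** *Let $F$ have the form (3), and let $x_*$ solve (1) with $x_*-\bar x=F'(x_*)^*\omega$ and $0<w=\|\omega\|<\min\{1/\gamma,1/(6+\eta)\}$. Let $\delta>0$, $\|y-y^\delta\|\le\delta$ and $\|x_0-x_*\|\le\varrho$, and let the parameters satisfy (16). In each run, take either the largest steps allowed by (17), or any steps obeying (17) with $\sum_k\beta_k=\infty$. Then ITP/SD converges to the unique global minimizer of $\Phi_\alpha$.*

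**Proof:** Conditions (4) and (5) hold with $L=1$, since $w<1/6$, and $\alpha$ is admissible. We have $\sqrt w\,r_2<1/3$ and $\sqrt w\,d\ge2w$. Therefore (16) gives

$$\frac\varrho{\sqrt{\alpha_0}}+3w<\frac13+\frac12,\qquad3w\left(1+\frac1{\sqrt q}\right)\le\frac32\sqrt w\,r_2<\frac12,$$

so (15) holds. By Taylor's formula, the bound on $\varphi_k''$ gives (14) at $x_k$. Hence $\beta_k\le1/M$ implies (12).

The largest steps also have divergent sum. Indeed, $x_k$ and $g_k$ stay bounded by (13), and (14) with $t=1/M$ shows that the middle term in (17) is at least $c'/M$. These steps are thus bounded away from zero, and Theorem 2.6 applies in both cases. □

**Remark 2.8** The following two extensions are not needed for Corollary 2.7.

1. *Finitely many inner steps suffice for $j<N$.* Choose $\theta<1$ larger than both left sides in (15), and call the second of them $\lambda$. If run $j$ starts within $\theta\sqrt{\alpha_j}/L$ of $x_{\alpha_j}^\delta$, then (13), (10) and the Cauchy–Schwarz inequality give
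$$\|x_k-x_{\alpha_j}^\delta\|\le\frac{8\|g_k\|}{(1-\theta^2)\alpha_j}.$$
Stop when the right side is at most $(\theta-\lambda)\sqrt{\alpha_{j+1}}/L$. This happens because $g_k\to g_{\alpha_j}(x_{\alpha_j}^\delta)=0$. The last iterate lies within $\theta\sqrt{\alpha_{j+1}}/L$ of $x_{\alpha_{j+1}}^\delta$ and can start the next run.

2. *For $q\ge3/5$ the second condition in (15) can be dropped from Theorem 2.6,* so the whole range $Lw\le1/4$ is covered. The point $u=x_{\alpha_j}^\delta$ satisfies $g_{\alpha_j}(u)=0$. This means $u-\bar x=F'(u)^*v$ with $v=(y^\delta-F(u))/\alpha_j$, and $\|v\|\le3w$ by (8). The derivation of (9) applies to $(u,v)$ in place of $(x_*,\omega)$, with parameter $\alpha_{j-1}$ and $z=x_{\alpha_{j-1}}^\delta$. It gives $\frac14\alpha_{j-1}\|z-u\|^2\le(\alpha_{j-1}-\alpha_j)^2\|v\|^2$, and hence
$$L\|z-u\|\le\tfrac32(1-q)\sqrt{\alpha_{j-1}}<\sqrt{q\alpha_{j-1}}\le\sqrt{\alpha_j}.$$

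## 3 A three-dimensional example

The choice (16) of $\alpha_0$ relies on a region of convergence with radius of order $\sqrt\alpha$. Ordinary local convexity does not provide such a region in general.

Let $F(\xi)=\xi_1+\xi_2\xi_3$ on $\mathbb R^3$, with $x_*=\bar x=0$, $y^\delta=y=0$ and $\delta=0$. Up to scaling, $F$ has the form (3). Conditions (4) and (5) hold with $L=1$ and $\omega=0$, every $\alpha>0$ is admissible, and $x_\alpha^\delta=0$. We have

$$\Phi_\alpha(t,s,-s)=(t-s^2)^2+\alpha(t^2+2s^2),$$

whose second derivative with respect to $s$ at $s=0$ is $4(\alpha-t)$. Thus $\Phi_\alpha$ is not convex on any ball about its minimizer with radius greater than $\alpha$. Nevertheless, Theorem 2.4 gives convergence from every point of the open ball of radius $\sqrt\alpha$, which is much larger when $\alpha$ is small.
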